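\documentclass[11pt]{article}

\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mar}{\mathrm{mar}}
\newcommand{\lead}{\mathrm{lead}}
\newcommand{\seats}{\mathrm{seats}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{The Value of Moving Last: On Recampaigning\\ against Unconstrained Gerrymandering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A party that cannot draw the district lines can still recampaign, that is, decide where each of its candidates runs. We ask what this is worth when the map-drawer anticipates it. In our model, the map-drawer splits the voters into $k$ districts of size $s$ with no geographic constraints. The party then places its $n$ candidates, and each seat is decided by majority against a party-line opponent. We study the smallest statewide lead at which some electorate guarantees the party $t\le\min\{n,k\}$ seats under every map. For fixed $\eps>0$ and large $n$, we find a threshold at two candidates per seat. (1)~If $t\ge(\frac12+\eps)n$ and $s/k$ is large, then that lead is $\Theta(s\sqrt{n\min\{n,\log(4k/n)\}})$ votes. In particular, to sweep $k$ seats with $k$ candidates, a lead of order $1/\sqrt k$ of the vote is necessary in every electorate and sufficient in some, whereas near-unanimity is necessary without recampaigning. (2)~If $t\le(\frac12-\eps)n$ and $s$ is odd and between $n$ and $2^{cn}$, for a small $c=c(\eps)>0$, then some electorates guarantee the $t$ seats although every candidate \emph{loses} statewide. The largest such deficit is $\Theta(k\sqrt n)$ votes.
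\end{abstract}

\section{Introduction}

Suppose that a party has 56.25\% of the vote in a state with 64 seats, and that its opponent draws the map. If voters follow party lines and geography is no obstacle, then the opponent packs eight districts with the party's supporters and denies it a majority in the other 56. This is the familiar arithmetic of packing and cracking~\cite{OG88,BHH21}.

Chavrimootoo and Jeansonne~\cite{CJ26} observed that the party still has a move: it can choose which of its candidates runs where. They call this \emph{recampaigning}, and they study the complexity of placing candidates in given districts so that all of them win. When each district elects one winner, they reduce the problem to bipartite matching. Their motivation is a hostile map, but the map is part of their input. We let it be chosen by an adversary, and ask the following.

\begin{quote}
If the map-drawer knows that the other party will recampaign, how much statewide support must that party's candidates have to be sure of their seats?
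\end{quote}

The answer can be far from the party-line arithmetic. There is an electorate in which each of 64 candidates has 56.25\% support and all 64 can be elected under \emph{every} map (Example~\ref{ex:hadamard}). Had they chosen their districts before the map was drawn, they could have been held to eight seats. The difference arises because the candidates have different supporters, and the map-drawer must crack many of these groups at once.

To our knowledge, this question has not been studied. Harrenstein and Turrini~\cite{HT22} consider parties that place candidates in fixed districts, and Lev and Lewenberg~\cite{LL19} consider voters who move between districts. Deshpande, Ludden, and Jacobson~\cite{DLJ23} consider campaigning that takes place before redistricting in order to influence it.

Mathematically, the closest work is on multicolor discrepancy. Building on Spencer's theorem~\cite{Spe85}, Doerr and Srivastav~\cite{DS03} showed that $n$ sets can always be divided among $k$ colors with error $O(\sqrt n)$. Manurangsi and Meka~\cite{MM25}, improving on Caragiannis, Larsen, and Shyam~\cite{CLS25}, showed that this is tight for every $k\ge2$. We use the upper bound as a tool. In our terms, the lower bound says that \emph{some} candidate's support must deviate from its average, in one direction or the other. To win seats we need upward deviations that cross the majority line, for many candidates at once.

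\textbf{Contributions:} Let $L(n,k,s,t)$ be the least $M$ for which there is an electorate of $ks$ voters in which none of the party's $n$ candidates leads statewide by more than $M$ votes, and yet the party can win $t$ seats under every partition into $k$ districts of size $s$. (Section~\ref{s:model} gives the model in full.) Our main result is the following.

\begin{theorem}\label{t:main}
For each $\eps\in(0,\frac12)$ there is a constant $C$ such that the following hold whenever $n\ge C$, $k\ge2$, and $1\le t\le\min\{n,k\}$.
\begin{enumerate}
\item If $t\ge(\frac12+\eps)n$ and $s\ge Ck$, then
\[L(n,k,s,t)=\Theta\Bigl(s\sqrt{n\min\{n,\log_2(4k/n)\}}\Bigr).\]
\item If $t\le(\frac12-\eps)n$, $s$ is odd, and $n\le s\le2^{n/C}$, then
\[L(n,k,s,t)=-\Theta\bigl(k\sqrt n\bigr).\]
\end{enumerate}
The implied constants are positive and depend only on $\eps$.
\end{theorem}

Without recampaigning, $t$ seats need a lead of at least about $ts$ (Proposition~\ref{p:baseline}). When $k=O(n)$, part~1 says that recampaigning can lower this to order $s\sqrt t$ and no further. Part~2 says that with slightly more than two candidates per seat the required lead changes sign: a party of statewide losers can win every seat, whoever draws the map. These statements are asymptotic, and we have not tried to optimize their constants.

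The two main technical results concern the two sides of the threshold. Lemma~\ref{l:packing} finds, in any electorate, a small group of voters in which nearly half of the candidates do noticeably better than they do statewide. Theorem~\ref{t:losers} builds an electorate of statewide losers in which every possible district is carried by nearly half of the candidates. We also give a spectral lower bound on the number of guaranteed seats in a given electorate (Theorem~\ref{t:spectral}).

\textbf{Organization:} Section~\ref{s:prelims} gives the model and the results that we cite, and Section~\ref{s:basic} gives some basic properties. Sections~\ref{s:few} and~\ref{s:many} prove parts~1 and~2 of Theorem~\ref{t:main}. We close with open directions.

\section{Preliminaries}\label{s:prelims}

We write $|S|$ for the size of a set, $\|y\|$ for the Euclidean norm of a vector, and $\|X\|$ for the spectral norm of a matrix. For a real random variable $Z$, we write $\|Z\|_2=(\Ex Z^2)^{1/2}$.

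\subsection{Our Model}\label{s:model}

The party has a set $A$ of $n$ candidates. The map-drawer fields one candidate in each district, and voters do not distinguish among those, so we call each of them $o$. An \emph{electorate} is a collection $V$ of $N=ks$ linear orders over $A\cup\{o\}$. Voter $v$ \emph{supports} $a\in A$ if she ranks $a$ above $o$. We then set $x_{va}=1$, and otherwise $x_{va}=-1$. Only the matrix $X=(x_{va})$ will matter, and every $\pm1$ matrix arises in this way. For $W\subseteq V$, let
\[\mar_W(a)=\sum_{v\in W}x_{va},\qquad\text{and let}\qquad \lead(V)=\max_{a\in A}\mar_V(a).\]
We say that $a$ \emph{carries} $W$ if $\mar_W(a)>0$.

A \emph{map} is a partition of $V$ into districts $V_1,\dots,V_k$ of size $s$. The elections $(\{o\},V_i)$ and the set $A$ form an instance of 1-recampaigning~\cite{CJ26}, in which each placed candidate must be the unique winner of her district. We allow any voting rule under which the unique winner of a two-candidate election is exactly a candidate with a strict majority, e.g., plurality, Borda, or Condorcet. As in~\cite{CJ26}, a set of candidates can be elected together if and only if they can be matched to distinct districts that they carry.

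\begin{definition}
Let $\seats(V)$ be the minimum, over all maps, of the largest number of candidates that can be matched to distinct districts that they carry. For $t\le\min\{n,k\}$, let
\[L(n,k,s,t)=\min\{\lead(V)\mid \seats(V)\ge t\}.\]
\end{definition}

A lower bound on $L$ is thus a statement about all electorates, and it uses the map-drawer's full freedom. An upper bound is a statement about some electorate, and it remains true under any geographic restriction on maps.

\subsection{Cited Results}

Besides the theorems of Hall and K\H{o}nig and the inequalities of Markov, Chebyshev, and Hoeffding, we use three known results.

\begin{theorem}[\cite{Spe85,LSV86}]\label{t:spencer}
There is an absolute constant $C_0$ such that for each matrix $B$ with $m$ rows and entries in $[-1,1]$, and each vector $u$ with entries in $[0,1]$, there is a $0/1$ vector $u'$ for which every entry of $B(u'-u)$ has absolute value at most $C_0\sqrt m$.
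\end{theorem}

\begin{theorem}[Kolmogorov--Rogozin inequality; see~\cite{Ess68}]\label{t:kr}
Let $\lambda>0$ and $Z=\sum_j\pm d_j$, where the $d_j$ are real and the signs are independent and uniform. Then
\[\Pr[\,|Z|\le\lambda\,]=O\Bigl(\bigl(\textstyle\sum_j\min\{1,d_j^2/\lambda^2\}\bigr)^{-1/2}\Bigr),\]
with an absolute implied constant.
\end{theorem}

\begin{theorem}[\cite{VC71}]\label{t:vc}
For each $\eps>0$ there is a $K\ge1$ with the following property. Draw $n\ge Kr$ independent copies of a random vector $\sigma\in\{-1,1\}^r$. With positive probability, for all $m\in\reals^r$ simultaneously, the fraction of the copies with $\sigma\cdot m>0$ is within $\eps/2$ of $\Pr[\sigma\cdot m>0]$.
\end{theorem}

\section{Basic Properties}\label{s:basic}

We first record what happens when the party cannot recampaign.

\begin{proposition}\label{p:baseline}
Suppose that the party names at most one candidate for each of the districts $1,\dots,k$ before the map is drawn, and that $\lead(V)\le M$, where $0\le M\le ks$. Then it can be held to $\lceil M/s\rceil$ seats if $s$ is even, and to $\lceil(M+k)/(s+1)\rceil$ seats if $s$ is odd.
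\end{proposition}
\begin{proof}
Each candidate has at least $(ks-M)/2$ nonsupporters. Go through the contested districts, giving each one $\lceil s/2\rceil$ unused nonsupporters of its candidate. Unless we run out of contested districts, this succeeds at least $j=\lfloor(ks-M)/(2\lceil s/2\rceil)\rfloor$ times. Complete the map arbitrarily. The party wins at most $k-j$ seats, which is the stated bound.
\end{proof}

The next lemma lets the map-drawer crack any part of the electorate, even a fractional one. Its proof is the recursive splitting argument of Doerr and Srivastav~\cite{DS03}, with the district sizes kept exact. Let $C_1=9C_0$.

\begin{lemma}\label{l:crack}
Let $u\colon V\to[0,1]$ satisfy $\sum_vu(v)=qs$ for a positive integer $q$. Then there are $q$ disjoint sets of $s$ voters such that, for each of these sets $W$ and each $a\in A$,
\[\Bigl|\mar_W(a)-\frac1q\sum_vu(v)x_{va}\Bigr|\le C_1\sqrt n.\]
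\end{lemma}
\begin{proof}
Consider any weights in $[0,1]$ on a set of voters, with an integer total. Apply Theorem~\ref{t:spencer} with one row per candidate and one row of ones. Then add or remove at most $C_0\sqrt{n+1}$ voters so that the size of the chosen subset equals the total weight. Each margin in this subset is within $3C_0\sqrt n$ of the weighted margin.

Use this first to round $u$ to a set of $qs$ voters. Then repeatedly split each set of $js$ voters, $j\ge2$, into sets of $\lfloor j/2\rfloor s$ and $\lceil j/2\rceil s$ voters, by rounding the constant weight $\lfloor j/2\rfloor/j$. When a set of $j's$ voters is created, its margins divided by $j'$ differ from the previous per-district margins by at most $3C_0\sqrt n/j'$. Going from a final district back to the first set, $j'$ starts at $1$ and grows by a factor of at least $3/2$ at each step. So the errors sum to at most $9C_0\sqrt n$.
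\end{proof}

Taking $u\equiv1$ gives the following.

\begin{proposition}\label{p:shutout}
If $\lead(V)\le-C_1k\sqrt n$, then $\seats(V)=0$.
\end{proposition}

\section{Fewer than Two Candidates per Seat}\label{s:few}

\subsection{Electorates That Resist Every Map}

We start with a condition that can be checked on a given electorate. It is a form of the eigenvalue arguments used for expander graphs (see~\cite{Hae95}), applied to a signed matrix.

\begin{theorem}\label{t:spectral}
Let $n=k$, let $\kappa=\sum_{a}\mar_V(a)\big/\bigl(\|X\|\sqrt{Nk}\bigr)$, and suppose that $\kappa\ge0$. Then $\seats(V)\ge k\bigl(1-\sqrt{1-\kappa^2}\bigr)$.
\end{theorem}
\begin{proof}
Suppose that some map allows only $g<k$ seats. By K\H{o}nig's theorem, there are a set $S$ of candidates and a set $R$ of districts such that $|S|+|R|=2k-g$ and no member of $S$ carries a member of $R$. Both sets are nonempty. Let $y,y'\in\reals^V$ be the unit vectors proportional to the indicators of $V$ and of the voters in $R$. Define $z,z'\in\reals^A$ likewise from $A$ and $S$. With $Y=X/\|X\|$, we have $y^{\top}Yz=\kappa$ and $y'^{\top}Yz'\le0$.

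Embed $\reals^V$ and $\reals^A$ isometrically in $\reals^V\oplus\reals^A$ by $w\mapsto(w,0)$ and $w\mapsto(Yw,(I-Y^{\top}Y)^{1/2}w)$, respectively. There, the angle between $y$ and $z$ has cosine $\kappa$, and the angle between $y'$ and $z'$ is at least $\pi/2$. Let $\theta_1$ be the angle between $y$ and $y'$, and $\theta_2$ the angle between $z$ and $z'$. Then $\cos^2\theta_1=|R|/k$ and $\cos^2\theta_2=|S|/k$, so
\[0<1-g/k=\cos^2\theta_1+\cos^2\theta_2-1=\cos(\theta_1+\theta_2)\cos(\theta_1-\theta_2).\]
In particular, $\theta_1+\theta_2<\pi/2$. The triangle inequality for angles gives $\kappa\le\sin(\theta_1+\theta_2)$. Hence $1-g/k\le\cos(\theta_1+\theta_2)\le\sqrt{1-\kappa^2}$.
\end{proof}

For instance, suppose that every candidate has margin $\gamma N>0$ and that their supports are pairwise uncorrelated. Then $\|X\|^2=N(1-\gamma^2+\gamma^2k)$, so the party loses at most a $1/\sqrt{1+\gamma^2k}$ fraction of the seats under any map.

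\begin{example}\label{ex:hadamard}
The $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere has norm $2$, and all of its row and column sums are $2$. Let $X$ be its third Kronecker power, with each row repeated $s$ times. Then $n=k=64$, each candidate has $36/64=56.25\%$ support, and $\kappa=1$. So $\seats(V)=64$. For even $s$, Proposition~\ref{p:baseline} holds the same candidates to eight seats if they cannot recampaign.
\end{example}

\begin{theorem}\label{t:upper}
If $t\le\min\{n,k\}$ and $s\ge k\ge2$, then $L(n,k,s,t)\le O\bigl(s\sqrt{t\min\{t,\log_2(2k/t)\}}\bigr)$, with an absolute implied constant.
\end{theorem}
\begin{proof}
We construct $t$ candidates who can all be elected under every map, and we give the other $n-t$ no support. A candidate with statewide margin above $(t-1)s$ carries at least $t$ districts of every map, and $t$ such candidates can be placed greedily. So $L\le ts$, and it remains to prove that $L\le O(s\sqrt{t\log_2(2k/t)})$.

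\smallskip\noindent\textbf{Case 1: \boldmath$k<2t$.}
We find $f\in\{-1,1\}^k$ whose Fourier coefficients $\hat f(j)=\sum_lf_le^{2\pi ijl/k}$ satisfy $|\hat f(j)|\le\hat f(0)\le12C_0\sqrt k$ for all $j$. Let $\gamma=8C_0/\sqrt k$. If $\gamma>1$, take $f\equiv1$. Otherwise, apply Theorem~\ref{t:spencer} to the constant vector $(1+\gamma)/2$ and the $2k$ real and imaginary parts of the characters, and let $f=2u'-1$. Then $\hat f(0)$ is within $4C_0\sqrt k$ of $8C_0\sqrt k$, and all other coefficients have modulus at most $4C_0\sqrt k$.

The circulant matrix of $f$ has norm $\hat f(0)$, and all of its row and column sums equal $\hat f(0)$. Repeating each row $s$ times gives an electorate with $k$ candidates, lead $s\hat f(0)=O(s\sqrt t)$, and $\kappa=1$. By Theorem~\ref{t:spectral}, all $k$ candidates can be elected under every map. Keep any $t$ of them.

\smallskip\noindent\textbf{Case 2: \boldmath$k\ge2t$.}
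Let $\Lambda=\ln(ek/t)\le\log_2(2k/t)$ and $M=12s\sqrt{t\Lambda}$. We may assume that $M\le ts$. Choose the entries $x_{va}$ independently, each with mean $M/N$. By Hoeffding's inequality, all $t$ statewide margins lie in $[\frac34M,\frac54M]$, except with probability at most $2t\exp(-M^2/(32ks))\le2te^{-4.5t}<\frac12$.

Consider a set $S$ of $j\ge1$ candidates and a set $W$ of $(j-1)s$ voters. The sum $\sum_{a\in S}\mar_W(a)$ has at most $j^2s$ independent terms and mean at most $jM/2$. So it reaches $\frac34jM$ with probability at most $\exp(-M^2/(32s))=e^{-4.5st\Lambda}$. There are at most $2^t(ek/t)^{ts}\le e^{2st\Lambda}$ pairs $(S,W)$. Hence there is an electorate in which all margins lie in the above interval and no such sum reaches $\frac34jM$.

Suppose that Hall's condition fails under some map of this electorate. Then there are a set $S$ of $j$ candidates and $j-1$ districts, with union $W$, such that no member of $S$ carries any other district. Each $a\in S$ then has $\mar_W(a)\ge\mar_V(a)\ge\frac34M$, which is a contradiction.
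\end{proof}

\subsection{Packing against Half of the Candidates}

For the lower bound, the map-drawer will concede a few districts and fill them with voters who favor many candidates. A uniformly random group of voters is too representative for this purpose. Nor is it enough to raise the candidates' \emph{total} margin in the group, since the gain could go to only a few of them. We instead reweight the voters in small random steps, designed so that each candidate's margin performs nearly the same Gaussian random walk in distribution, whatever the correlations between candidates.

The process is a discrete relative of Eldan's stochastic localization~\cite{Eld13}; Gaussian walks are also used in discrepancy theory~\cite{LM15}. We need a pointwise bound on the weights, which we obtain by regularizing the second-moment matrix and passing each step through a sine. For a probability distribution $\mu$ on $V$ and a function $F$ on $V$, write $\mu(F)=\sum_v\mu(v)F(v)$. We view $x_v$ as a vector in $\reals^A$ and $x_a$ as a function on $V$.

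\begin{lemma}\label{l:step}
Let $0<\alpha\le\frac14$ and let $\mu$ be a probability distribution on $V$. There is a random function $f\colon V\to[-1,1]$, with $\Ex f(v)=0$ and $f(v)>-1$ almost surely for all $v$, such that
\begin{enumerate}
\item $\|\mu(f)\|_2\le2\alpha/\sqrt n$, and
\item for each $a\in A$, we have $\mu(fx_a)=\frac{\alpha}{\sqrt n}(\xi_a+e_a)$, where $\xi_a$ is standard normal, $\Ex e_a=0$, and $\|e_a\|_2\le2\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Sigma=\sum_v\mu(v)x_vx_v^{\top}$, whose diagonal entries are $1$. Let $y_v=(\Sigma+\alpha I)^{-1/2}x_v$. Then $\|y_v\|^2\le n/\alpha$, and $\Gamma=\sum_v\mu(v)y_vy_v^{\top}$ has all its eigenvalues in $[0,1]$. By the Cauchy--Schwarz inequality, every real function $F$ on $V$ satisfies
\begin{equation}\label{e:bessel}
\|\mu(Fy)\|^2\le\mu(F^2).
\end{equation}
Let $g\in\reals^A$ be a standard Gaussian vector, and set
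\[\psi(v)=\frac{\alpha}{\sqrt n}\,g\cdot y_v,\qquad f(v)=\sin\psi(v).\]
The covariances $\rho_{uv}=\Ex[\psi(u)\psi(v)]=\frac{\alpha^2}{n}y_u\cdot y_v$ satisfy
\begin{equation}\label{e:rho}
|\rho_{uv}|\le\alpha\qquad\text{and}\qquad\sum_{u,v}\mu(u)\mu(v)\rho_{uv}^2=\frac{\alpha^4}{n^2}\operatorname{tr}\Gamma^2\le\frac{\alpha^4}{n}.
\end{equation}

We first bound the effect of $\chi=f-\psi$. Let $c_v=e^{-\rho_{vv}/2}\in[1-\alpha/2,1]$. The Gaussian identities $\Ex[f(u)f(v)]=c_uc_v\sinh\rho_{uv}$ and $\Ex[\psi(u)f(v)]=c_v\rho_{uv}$ give
\[\Ex[\chi(u)\chi(v)]=(1-c_u)(1-c_v)\rho_{uv}+c_uc_v(\sinh\rho_{uv}-\rho_{uv}).\]
Also, $|\sinh\rho_{uv}-\rho_{uv}|\le\alpha\rho_{uv}^2$. So if $|F|\le1$ everywhere, then \eqref{e:bessel} and \eqref{e:rho} yield
\begin{equation}\label{e:error}
\|\mu(F\chi)\|_2^2\le\frac{\alpha^2}{n}\bigl\|\mu\bigl(F(1-c)y\bigr)\bigr\|^2+\frac{\alpha^5}{n}\le\frac{\alpha^4}{4n}+\frac{\alpha^5}{n}\le\frac{\alpha^4}{n}.
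\end{equation}

The linear part is $\mu(F\psi)=\frac{\alpha}{\sqrt n}\,g\cdot\mu(Fy)$. Taking $F\equiv1$ in \eqref{e:bessel} and \eqref{e:error} proves the first claim. For the second, let $\tau_a=\|\mu(x_ay)\|$. Then $\tau_a^2$ is the $a$th diagonal entry of $\Sigma^2(\Sigma+\alpha I)^{-1}$. Since $\lambda-\alpha\le\lambda^2/(\lambda+\alpha)\le\lambda$ for all $\lambda\ge0$, we get $1-\alpha\le\tau_a^2\le1$. Set
\[\xi_a=\frac{g\cdot\mu(x_ay)}{\tau_a},\qquad e_a=(\tau_a-1)\xi_a+\frac{\sqrt n}{\alpha}\mu(x_a\chi).\]
Then $e_a$ is an odd function of $g$, so it has mean zero, and $\|e_a\|_2\le2\alpha$ by \eqref{e:error}.
\end{proof}

\begin{lemma}\label{l:packing}
Let $0<\delta\le\frac14$ and let $h\le n$ be a positive integer. For every electorate there is a function $w\colon V\to[0,2^h]$ with $\sum_vw(v)\le2N$ such that at least $(\frac12-\delta)n$ candidates $a$ satisfy
\begin{equation}\label{e:packed}
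\sum_v(w(v)-1)x_{va}\ge\frac{\delta^3}{64}\,N\sqrt{h/n}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\alpha=\delta^2/16$ and $w_0\equiv1$. Given $w_i$, let $m_i=\frac1N\sum_vw_i(v)$ and $\mu_i=w_i/(Nm_i)$. Draw $f_i$ from Lemma~\ref{l:step} for $\mu_i$, using a fresh Gaussian vector, and let $w_{i+1}=w_i(1+f_i)$. Almost surely, $0<w_i\le2^i$ everywhere.

Since $m_{i+1}=m_i(1+\mu_i(f_i))$, for all $i\le h$ we have
\[\Ex m_i=1\qquad\text{and}\qquad\Ex m_i^2\le(1+4\alpha^2/n)^i\le e^{4\alpha^2}\le1+5\alpha^2.\]
Fix a candidate $a$, and let $\xi_i$ and $e_i$ be the variables that Lemma~\ref{l:step} gives for $a$ at step $i$. Then
\[\frac1N\sum_v\bigl(w_{i+1}(v)-w_i(v)\bigr)x_{va}=m_i\,\mu_i(f_ix_a)=\frac{\alpha}{\sqrt n}(\xi_i+e_i'),\qquad\text{where } e_i'=(m_i-1)\xi_i+m_ie_i.\]
Conditioned on the earlier steps, $\xi_i$ is standard normal and $e_i'$ has mean zero. So the $\xi_i$ are independent and the $e_i'$ are uncorrelated. Moreover, $\|e_i'\|_2\le\sqrt5\alpha+2\alpha\sqrt{1+5\alpha^2}\le5\alpha$. Summing over the $h$ steps gives
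\[\frac1N\sum_v(w_h(v)-1)x_{va}=\alpha\sqrt{h/n}\,(\Xi+E),\]
where $\Xi$ is standard normal and $\|E\|_2\le5\alpha$. By Chebyshev's inequality,
\begin{align*}
\Pr\bigl[\Xi+E\ge\sqrt\alpha\text{ and }m_h\le2\bigr]
&\ge\Pr[\Xi\ge2\sqrt\alpha]-\Pr[\,|E|>\sqrt\alpha\,]-\Pr[m_h>2]\\
&\ge\tfrac12-\sqrt\alpha-25\alpha-5\alpha^2\ \ge\ \tfrac12-\delta.
\end{align*}
By linearity of expectation, there is an outcome in which this event holds for at least $(\frac12-\delta)n>0$ candidates. Take $w=w_h$ from that outcome, and note that $\alpha^{3/2}=\delta^3/64$.
\end{proof}

\begin{theorem}\label{t:lower}
Let $0<\eps\le\frac12$ and $c=2^{-13}\eps^4$. Suppose that $n\ge8/\eps$, $k\ge n/2$, and $s\ge C_1k/c$, and let $H=\min\{n,\log_2(4k/n)\}$. If $\lead(V)\le cs\sqrt{nH}$, then $\seats(V)<(\frac12+\eps)n$.
\end{theorem}
\begin{proof}
Note that $H\ge1$. Take $w$ from Lemma~\ref{l:packing} with $\delta=\eps/2$ and $h=\lceil H\rceil$, and let $S$ be the set of candidates that satisfy \eqref{e:packed}. Let $\eta=\eps n/(8k)$ and $u=1-\eta w$. Since $2^h\le8k/n$, the values of $u$ lie in $[0,1]$. Its total $U$ satisfies
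\[ks\ge U\ge(1-2\eta)ks\ge qs,\qquad\text{where } q=k-\lceil\eps n/4\rceil\ge1.\]
For each $a\in S$,
\[\sum_vu(v)x_{va}=(1-\eta)\mar_V(a)-\eta\sum_v(w(v)-1)x_{va}\le cs\sqrt{nH}-2cs\sqrt{nh}\le-cs\sqrt n.\]
Apply Lemma~\ref{l:crack} to $(qs/U)u$. We obtain $q$ districts in each of which every $a\in S$ has margin at most $-cs\sqrt n/k+C_1\sqrt n\le0$. Complete the map arbitrarily.

Every seat that the party wins uses either a candidate outside $S$ or one of the other $k-q$ districts. So it wins at most $(\frac12+\frac\eps2)n+\lceil\eps n/4\rceil<(\frac12+\eps)n$ seats.
\end{proof}

In part~1 of Theorem~\ref{t:main} we have $k\ge t>n/2$, and so $2k/t\le4k/n$. That part thus follows from Theorems~\ref{t:upper} and~\ref{t:lower}.

\section{More than Two Candidates per Seat}\label{s:many}

A simple example shows why one half is the right fraction in Theorem~\ref{t:lower}.

\begin{observation}\label{o:factions}
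If $s$ is odd and $t\le\min\{n/2,k\}$, then $L(n,k,s,t)\le1$.
\end{observation}
\begin{proof}
Split the voters into two factions as evenly as possible. Give each faction $t$ candidates who are supported by exactly that faction, and give any other candidates no support. In each district, one of the factions has a majority.
\end{proof}

This example is fragile: if some voters support nobody, then the map-drawer can use them to defeat both factions. To survive a deficit, we must keep the map-drawer from concentrating it.

\begin{theorem}\label{t:losers}
For each $\eps\in(0,\frac12)$ there is a constant $C$ such that the following holds. If $n\ge C$, $k\ge2$, $s$ is odd, and $n\le s\le2^{n/C}$, then there is an electorate $V$ with $\lead(V)\le-k\sqrt n/C$ in which every set of $s$ voters is carried by at least $(\frac12-\eps)n$ candidates.
\end{theorem}

The voters will come in \emph{types}, where voters of one type support the same candidates. Types are arranged in layers, and the population of a type doubles from each layer to the next. Each candidate's deficit is hidden among the types of the lowest layer. A district that draws unevenly on that layer adds more noise than deficit. A district that draws evenly on it must take at least one voter of most of its types. To stay balanced it then needs at least about twice its share of every layer, and it has no room for that. The use of doubling weights to defeat integer combinations of small total weight is familiar from threshold circuits~\cite{GHR92}.

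Let $K$ be as in Theorem~\ref{t:vc}, and let $J\ge100$ be an integer, depending only on $\eps$, that we fix later. Let
\[b=\lfloor n/(17K)\rfloor,\qquad d=\lfloor\sqrt b/J\rfloor,\qquad q=\lfloor k/2\rfloor,\qquad R=\lfloor ks/q\rfloor\in[2s,3s].\]
By taking $C$ large, we may assume that $d\ge4$ and $J\log_2(3s)\le b$.

\begin{construction}\label{c:layers}
We create slots in layers $0,\dots,p$, where a slot in layer $i$ has weight $2^i$. Let $T_i=J+\lfloor b2^{-i}\rfloor$, and let $p$ be the largest integer with $d+2b+\sum_{i=0}^{p-1}2^{i+2}T_i\le R$. The slots form the following disjoint groups:
\begin{itemize}
\item $d$ singletons and $b$ pairs in layer $0$;
\item for each $i<p$, $T_i$ triples, each with two slots in layer $i$ and a third in layer $i+1$;
\item for $i=p,\dots,0$ in turn, as many extra pairs in layer $i$ as keep the total weight at most $R$.
\end{itemize}
Layer $i$ has as many types as slots, say $b_i$, and each of those types has weight $2^i$.

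A \emph{random candidate} is a vector $\sigma$ of signs, one per type, drawn as follows. Independently in each layer, assign the types to the slots by a uniformly random bijection. Give each singleton the sign $-1$. Give each pair the signs $\pm(1,-1)$ and each triple the signs $\pm(1,1,-1)$, choosing the $\pm$ uniformly and independently for each group.
\end{construction}

We note some properties of the construction. Since $d+2b+4T_0\le11b\le R$, we have $p\ge1$, and $2^{p+1}\le R\le3s$. Layer $p$ gets fewer than $2T_p$ extra pairs, and every other layer gets at most one. Hence $b\le b_0\le8b$, every $b_i$ is at least $J$, and the number $r$ of types satisfies
\[r\le3b+2p+4\sum_{i=0}^pT_i\le11b+6J(p+1)\le17b\le n/K.\]
The total weight $R'=\sum_ib_i2^i$ is $R$ or $R-1$. Finally, the signed weight of every pair and triple is zero, so the signed weight of all the types is $-d$ for every outcome $\sigma$.

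\begin{lemma}\label{l:fool}
Let $m$ assign a nonnegative integer $m_\tau$ to each type $\tau$, with $\sum_\tau m_\tau=s$. Then $\Pr[\sigma\cdot m>0]\ge\frac12-O(J^{-1/2})$, with an absolute implied constant.
\end{lemma}
\begin{proof}
Given the bijections, define the \emph{imbalance} of a pair $(\tau,\tau')$ to be $m_\tau-m_{\tau'}$, and that of a triple $(\tau,\tau',\tau'')$ to be $m_\tau+m_{\tau'}-m_{\tau''}$. Let $\beta\ge0$ be the sum of $m$ over the singletons. Then $\sigma\cdot m=Z-\beta$, where $Z$ is the sum of the imbalances with independent uniform signs. By the symmetry of those signs,
\[\Pr[\sigma\cdot m>0]=\tfrac12\bigl(1-\Pr[\,|Z|\le\beta\,]\bigr).\]
So we must show that $\Pr[\,|Z|\le\beta\,]=O(J^{-1/2})$.

Suppose first that $m$ is nonzero on fewer than $J$ types of layer $0$. Then $\beta=0$, except with probability at most $Jd/b_0\le J^{-1/2}$. When $\beta=0$, the number $Z=\sigma\cdot m$ is odd because $s$ is, so $|Z|>\beta$.

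Otherwise, by continuity there is a $\lambda>0$ such that the function $\phi(z)=\min\{1,z^2/\lambda^2\}$ satisfies $\sum_\tau\phi(m_\tau)=J$. Here and in the rest of the proof, sums over $\tau$ range over layer $0$. If $\beta\ge\lambda$, then the values $\min\{1,m_\tau/\lambda\}$ of the singletons sum to at least $1$. By the inequalities of Markov and Cauchy--Schwarz,
\begin{equation}\label{e:bias}
\Pr[\beta\ge\lambda]\le\frac{d}{b_0}\sum_\tau\sqrt{\phi(m_\tau)}\le d\sqrt{J/b_0}\le J^{-1/2}.
\end{equation}
It remains to bound $\Pr[\,|Z|\le\lambda\,]$. We will choose a family of groups such that the sum $Y$ of $\phi$ over their imbalances has $\Ex Y\ge2^{-14}J$.

Let $Q_i$ be the $\lceil b_i/4\rceil$th smallest value of $m$ on layer $i$. At least three quarters of that layer's types have $m_\tau\ge Q_i$, and at least one quarter have $m_\tau\le Q_i$. Since $\phi(z+z')\le2\phi(z)+2\phi(z')$, one of the following cases holds.

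\smallskip\noindent\textbf{Case A: \boldmath$\sum_\tau\phi(m_\tau-Q_0)\ge J/4$.}
Take the $b$ original pairs of layer $0$, and consider one of them. Given its first type $\tau$, with $m_\tau\ne Q_0$, the value of its second type is equal to $Q_0$ or on the other side of $Q_0$ with probability at least $\frac14$. So $\Ex Y\ge\frac{b}{4b_0}\sum_\tau\phi(m_\tau-Q_0)\ge J/128$.

\smallskip\noindent\textbf{Case B: \boldmath$b_0\,\phi(Q_0)\ge J/4$.}
Then $Q_0^2/\lambda^2\ge J/(32b)$, and $Q_0\ge1$ because it is a positive integer. We have $s\ge\frac34\sum_ib_iQ_i$ and $\sum_ib_i2^i\ge2s-1$. Since $s\ge5$, some layer $j$ therefore has $2^{-j}Q_j\le\frac34\le\frac34Q_0$. Writing $D_i=2Q_i-Q_{i+1}$, we get
\[\sum_{i<j}2^{-i-1}D_i=Q_0-2^{-j}Q_j\ge Q_0/4.\]
Since $\frac17\sum_{i\ge0}2^{-i/2-1}<\frac14$, some $i<p$ has $D_i\ge2^{i/2}Q_0/7$. Take the $T_i$ triples between layers $i$ and $i+1$. In each one, the first two values are both at least $Q_i$ with probability at least $\frac34\cdot\frac23$. Independently, the third is at most $Q_{i+1}$ with probability at least $\frac14$. When both events occur, the imbalance is at least $D_i$. Using $T_i\ge\max\{J,b2^{-i}\}$, we obtain
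\[\Ex Y\ge\frac18T_i\phi(D_i)\ge\frac18\min\Bigl\{J,\frac{bQ_0^2}{49\lambda^2}\Bigr\}\ge2^{-14}J.\]

\smallskip
In both cases, $Y$ is a sum of variables in $[0,1]$, one per group. Compare the joint distribution of the types in two different groups with the product of the two marginal distributions. For triples, the ratio of probabilities is at most
\[\frac{b_i(b_i-1)}{(b_i-2)(b_i-3)}\cdot\frac{b_{i+1}}{b_{i+1}-1}\le1+\frac6J,\]
and for pairs the same bound holds, as only the first factor appears. Hence $\operatorname{Var}Y\le\Ex Y+\frac6J(\Ex Y)^2$, and Chebyshev's inequality gives $\Pr[Y<2^{-15}J]=O(1/J)$. For any bijections with $Y\ge2^{-15}J$, Theorem~\ref{t:kr} bounds the conditional probability of $|Z|\le\lambda$ by $O(J^{-1/2})$. Together with \eqref{e:bias}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:losers}]
Fix $J$ so that the bound of Lemma~\ref{l:fool} is at least $\frac12-\frac\eps2$. Since $n\ge Kr$, Theorem~\ref{t:vc} gives $n$ outcomes of the random candidate such that, for every $m$ as in the lemma, at least $(\frac12-\eps)n$ of them have $\sigma\cdot m>0$. Let these be the party's candidates, where a voter of type $\tau$ supports $\sigma$ exactly when $\sigma_\tau=1$.

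Create $q2^i$ voters of each type in layer $i$. This leaves $ks-qR'<2q$ voters to be created, and we give them any existing type. Every candidate's statewide margin is then at most $-qd+2q\le-kd/6$, which is at most $-k\sqrt n/C$ for large $C$. If $W$ is any set of $s$ voters and $m$ counts its members by type, then $\mar_W(\sigma)=\sigma\cdot m$. So at least $(\frac12-\eps)n$ candidates carry $W$.
\end{proof}

In this electorate, any $t\le\min\{k,(\frac12-\eps)n\}$ districts of any map can be given distinct winning candidates greedily. Together with Proposition~\ref{p:shutout}, this proves part~2 of Theorem~\ref{t:main}.

The conditions that $s$ be odd and at most exponential in $n$ cannot both be dropped.

\begin{proposition}\label{p:gordan}
For each $n$ there are positive integers $P$ and $s_0$ such that, if $s\ge s_0$ is a multiple of $P$ and $\lead(V)\le0$, then $\seats(V)\le1$.
\end{proposition}
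\begin{proof}
Describe a group of voters by how many of them have each of the $2^n$ support patterns. The groups that no candidate carries are the integer points of a rational polyhedral cone. By Gordan's lemma, each is a sum of members of a fixed list of $G$ nonempty such groups. Let $P$ be the least common multiple of their sizes, and let $s_0=GP$. Decompose $V$ into groups from the list, and bundle equal groups into packets of $P$ voters. Fewer than $s_0\le s$ voters are left over, so the packets fill $k-1$ districts. No candidate carries any of those districts.
\end{proof}

\section{Conclusion}

We have measured what recampaigning can achieve against a map-drawer who expects it. In the ranges listed in Table~\ref{table:summary}, the answer turns on whether the party has fewer or more than two candidates for each seat that it seeks. Below that threshold, the required lead grows in proportion to the district size. Above it, the required lead is negative and its order does not depend on the district size.

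\begin{table}[ht]
\centering
\caption{Least statewide lead, in votes, at which some electorate guarantees $t\le\min\{n,k\}$ seats. In the last two rows, $k\ge2$ and $n\ge C=C(\eps)$.}
\label{table:summary}
\small
\begin{tabular}{lll}
\toprule
Setting & District size & Lead\\
\midrule
No recampaigning, $t\ge2$ & $s\ge k$ & more than $(t-2)s$\\
Recampaigning, $t\ge(\frac12+\eps)n$ & $s\ge Ck$ & $\Theta\bigl(s\sqrt{n\min\{n,\log_2(4k/n)\}}\bigr)$\\
Recampaigning, $t\le(\frac12-\eps)n$ & $s$ odd, $n\le s\le2^{n/C}$ & $-\Theta(k\sqrt n)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Modeling.}
Our lower bounds let the map-drawer group voters arbitrarily. How do they change if districts must be connected or convex? One could also let the map-drawer choose among opponents whom voters do distinguish, or allow several winners per district as in~\cite{CJ26}, in which case the voting rule matters.

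\paragraph{Bounds.}
When $n=k=t$ is a power of $4$, the construction of Example~\ref{ex:hadamard} gives $L\le s\sqrt k$. What is the best constant? We have also not determined the order of $L$ when $t=(\frac12+o(1))n$, or for even $s$ in the range of part~2 of Theorem~\ref{t:main}.

\paragraph{Complexity.}
The party's best response to a given map is a matching, and so it is easy to compute. How well can the map-drawer's optimum $\seats(V)$ be approximated in polynomial time?

\end{document}
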